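# Slow to Forget, Too Quick to Relearn: Tight Last-iterate Bounds for BNN Actor–Critic with Shared Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The Brown–von Neumann–Nash (BNN) dynamics converge in zero-sum matrix games without regularization. Zhang and Stella proposed an actor–critic method, BNNAC, to bring this property to function approximation. We determine how much of it survives in games where each player moves once after a private signal. We consider log-linear actors with unit-norm features and an exact critic, running in continuous time from the uniform policy.

If one player has two linearly independent features that are not exactly orthogonal, and the opponent is tabular, there is a two-action game in which that player becomes almost maximally exploitable infinitely often. This persists under sufficiently small steps and noise. We also find how the error grows. Consider two-action games with a bounded number of information sets, and features whose inner products are at most a small $\varepsilon$ in magnitude. The worst-case NashConv at any time $T\ge C\varepsilon^{-10}$ is $\Theta(\min\{1,\varepsilon\log T\})$, although its long-run time average is $O(\varepsilon)$.

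**Keywords:** Multi-agent learning; evolutionary dynamics; function approximation; last-iterate convergence

## 1 Introduction

Learning algorithms for zero-sum games are usually analysed with tables and deployed with networks. This gap matters most for last-iterate guarantees, whose purpose is to let us stop training at any late time and use the current policy. It is therefore natural to ask whether a small departure from the tabular model causes only a small loss.

Zhang and Stella [1] advocate the BNN dynamics as a way to obtain last-iterate convergence without tuning a regularizer. Their theorems concern tabular recursions, for which they state that a squared residual decays as $O(t^{-2/3})$ down to a floor set by the noise. Their neural algorithm, BNNAC, is supported by experiments. It imitates the BNN dynamics in logit space by dividing each update by the probability of the action concerned.

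To see what can go wrong, take a table of logits and add one bias vector shared by all information sets. An update at one information set now moves the logits at the others by some fraction $\varepsilon$. Suppose that an action has been unattractive for a time $T$, so that its probability is about $1/T$. When it becomes attractive again, the BNN dynamics restore it at a rate that does not vanish with its probability. Its logit can therefore rise by order $\log T$ very quickly. The shared bias passes a jump of order $\varepsilon\log T$ to information sets that had already been solved.

We show that this can happen in a stationary game, and that each jump can prepare the next. Our contributions, all for games in which each player moves once, are as follows.

1. **An upper bound.** For small feature overlap $\varepsilon$ and two actions per information set, NashConv at time $T$ is $O(1/T+\varepsilon\log T)$. With more actions the bound has an extra term $\varepsilon^2T$. The long-run time average is $O(\varepsilon)$ in both cases (Theorem 1).
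2. **Recurrent collapse.** Against a tabular opponent, every nonzero overlap admits a fixed game in which the learner repeatedly becomes almost maximally exploitable (Theorem 2). The example tolerates sufficiently small steps, noise and changes in the actor's kernel (Theorem 4).
3. **A matching lower bound.** For two actions, the term $\varepsilon\log T$ is sharp at every horizon $T\ge C\varepsilon^{-10}$, until it reaches a constant (Theorem 3).

In these examples the actor can represent every fully mixed policy, including the equilibrium. The failure comes from the update itself.

### 1.1 Related Work

The BNN dynamics and their quadratic Lyapunov function go back to Brown and von Neumann [2]. Hofbauer [3] and Hofbauer and Sandholm [4] extended the analysis to stable games, and Park, Martins and Shamma [5] to payoffs with their own dynamics. We use the same Lyapunov function. In these works, as in the theorems of [1], each distribution is updated directly. Our results neither use nor contradict the tabular theorems of [1].

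Moving logits in the direction of an evolutionary dynamic is the idea behind Neural Replicator Dynamics [6] and its regularized successor [7]. For gradient descent–ascent through a nonlinear parameterization, cycles and spurious equilibria are known [8], and natural gradients have been proposed as a remedy [9]. In our setting the tabular system does converge, and an arbitrarily small perturbation of its features causes an almost maximal loss.

Interference through shared parameters is a classical concern [10], and Baird's example [11] shows that it can destabilize value learning. We describe it by a kernel, following [12, 13]. Li, Zhang and Jiang [14] study the passage from state-wise mirror descent to parametric policies for a single agent.

Our example borrows from Cai et al. [15] the device of placing the equilibrium near the boundary to create a long delay. They use it to show that optimistic multiplicative weights has no uniform last-iterate rate. Here convergence fails altogether, in one fixed game. We know of no earlier upper or lower bound for BNNAC with shared features.

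## 2 Preliminaries

We write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$.

### 2.1 One-move Games

In a *one-move game*, chance draws a pair of types. Each player sees only its own type and chooses one of $n$ actions. Payoffs are zero-sum and lie in $[-1,1]$. These are extensive-form games with perfect recall whose information sets are the types. Let $N$ be the total number of information sets, and let $U$ be the expected payoff of player 1.

Let $\pi_x$ be the distribution played at information set $x$. The counterfactual value $q_x(b)$ is the probability of $x$ times its owner's conditional expected payoff from action $b$. It is linear in the opponent's strategy. The reach-weighted advantage used in [1] is
$$a_x(b)=q_x(b)-\pi_x\cdot q_x .$$
The sum of the players' gains from best responding is
$$\mathrm{NashConv}(\pi)=\sum_x\max_b a_x(b).$$

### 2.2 BNN Dynamics

Put $r_x=[a_x]_+$ and $S_x=\sum_b r_x(b)$. The BNN dynamics are
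$$\dot\pi_x=H_x:=r_x-S_x\pi_x .$$
We measure progress by $R=(\sum_x\|r_x\|_2^2)^{1/2}$. The potential of [1] is $R^2/2$, and $\mathrm{NashConv}\le\sqrt N\,R$.

### 2.3 The Actor with Shared Features

Each player has a parameter matrix $\Theta$ and a unit feature vector $\phi(x)$ for each of its information sets. It plays $\pi_x=\mathrm{softmax}(L_x)$, where $L_x=\Theta\phi(x)$. Linearly independent features can represent every fully mixed policy.

BNNAC moves $\Theta$ along the gradient of $\langle L_x,G_x\rangle$, holding fixed the direction
$$G_x(b)=r_x(b)/\pi_x(b).$$
With an exact critic and updates at all information sets, the continuous-time dynamics are
$$\dot L_x=\sum_{x'}K_{xx'}G_{x'} .\tag{1}$$
Here $K_{xx'}=\phi(x)\cdot\phi(x')$ if $x$ and $x'$ have the same owner, and $K_{xx'}=0$ otherwise. The **overlap** is $\max_{x\ne x'}|K_{xx'}|$. A player with orthogonal features is *tabular*, and for that player (1) is exactly the BNN dynamics. Unless stated otherwise, we start from $\Theta=0$, the uniform profile.

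For example, a table with a shared bias has $\phi(x)=(\sqrt{1-\varepsilon}\,e_x,\sqrt\varepsilon)$ and overlap $\varepsilon$.

With two actions, put $\ell_x=L_x(1)-L_x(0)$ and $d_x=q_x(1)-q_x(0)$. Then (1) becomes
$$\dot\ell_x=\sum_{x'}K_{xx'}g_{x'},\qquad g_x=(d_x)_+e^{-\ell_x}-(d_x)_-e^{\ell_x}.\tag{2}$$

**Remark.** Algorithm 1 of [1] prints $G$ without the positive part. We include it because it is needed to obtain the BNN dynamics. Without it, even tabular play fails in matching pennies: the dynamics conserve $\Phi(\ell_1)+\Phi(\ell_2)$, where $\Phi'(s)=\tanh(s/2)/\cosh s$.

## 3 BNNAC under Small Overlap

We first bound the damage that overlap can do. In this section, constants depend only on $N$ and $n$. All proofs are in the Appendix.

### 3.1 Descent up to a Barrier

Since $G$ is unbounded, (1) is not a uniformly small perturbation of the BNN dynamics. However, a large update must raise a small probability. We can therefore charge it to the barrier
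$$B(\pi)=-\sum_{x,b}\log\big(n\,\pi_x(b)\big)\ \ge 0 .$$

**Lemma 1.** There are $\varepsilon_0,C_0,c,C>0$ with the following property. If the overlap is at most $\varepsilon\le\varepsilon_0$, then the solution of (1) exists for all $t\ge0$. Moreover, with $W=R+C_0\varepsilon B$, for almost every $t$,
$$\dot B\le CR,\qquad \dot W\le -cR^2+C\varepsilon^2 .$$

Thus $R$ can rise at the expense of $\varepsilon B$. With two actions, the barrier grows only logarithmically.

**Lemma 2.** Suppose $n=2$ and $\sum_{x'\ne x}|K_{xx'}|\le1-\gamma$ for every $x$, where $\gamma>0$. Then solutions of (2) exist for all $t\ge0$, and $X=\|K^{-1}(\ell_x)_x\|_\infty$ satisfies
$$e^{\gamma X(t)}\le e^{\gamma X(s)}+2(t-s)\qquad(s\le t).$$

### 3.2 Convergence Results

**Theorem 1 (Upper bound).** Consider (1) in a one-move game, from the uniform profile, with overlap at most $\varepsilon\le\varepsilon_0$. For every $T\ge2$,
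$$\mathrm{NashConv}(\pi(T))\le C\Big(\frac1T+\varepsilon\log T+\varepsilon^2T\Big).$$
If $n=2$, the term $\varepsilon^2T$ can be omitted. For every $n$,
$$\frac1T\int_0^T\mathrm{NashConv}(\pi(t))^2\,dt\le C\Big(\frac1T+\varepsilon^2\Big).$$

For $\varepsilon=0$ this is the classical $O(1/T)$ rate. For $\varepsilon>0$, most late iterates are good, but the bound on the last iterate worsens as training continues. We next show that this cannot be avoided.

## 4 Recurrent Collapse

### 4.1 The Game

Each player has types $1,2$ and actions $0,1$. Fix small $\kappa,\mu>0$ and put $Z=1+3\kappa/2$. The type pairs $(1,1)$, $(1,2)$ and $(2,2)$ have probabilities $\kappa/Z$, $\kappa/(2Z)$ and $1/Z$. If the players choose $b$ and $b'$, player 1 receives
$$(b-\mu)(2b'-1)\ \text{ at its type 1},\qquad -(2b-1)(2b'-1)\ \text{ at its type 2}.$$
So the players usually play matching pennies, and occasionally a heavily biased version of it.

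Let $\ell$ and $m$ be player 1's logit differences at types 1 and 2. Put
$$p=\frac{e^\ell}{1+e^\ell},\qquad z=\tanh(m/2),\qquad w=z-\tfrac\kappa2(p-\mu).$$
Let $u$ and $v$ be the means of $2b'-1$ at player 2's two types. Then
$$ZU=\kappa(p-\mu)(u+v/2)-zv .$$
The game has value $0$, and its unique equilibrium is $p=\mu$, $z=u=v=0$. Against a best response, player 1 loses
$$-\min_{u,v}U=\frac{\kappa|p-\mu|+|w|}{Z}\ \ge\ \frac{|z|}{Z}.\tag{3}$$
This loss is a lower bound on NashConv, and it cannot exceed $1$.

Let player 1's two features have inner product $\varepsilon\in(0,1)$, and let player 2 be tabular. After rescaling time by $Z$, equation (2) reads
$$
\begin{aligned}
\dot\ell&=g+\varepsilon f, & g&=d_+e^{-\ell}-d_-e^{\ell},\qquad d=\kappa(u+v/2),\\
\dot m&=f+\varepsilon g, & f&=2v_-e^{-m}-2v_+e^{m},\\
\dot u&=\kappa\,h(u,\mu-p), & \dot v&=h(v,w),
\end{aligned}\tag{4}
$$
where $h(y,s)=(1-y)^2s_+-(1+y)^2s_-$. We also use
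$$\xi=\ell-\varepsilon m,\qquad \dot\xi=(1-\varepsilon^2)g,$$
which records only the updates made at type 1.

### 4.2 The Cycle

Fix $\kappa\le e^{-23}$ and $\bar\varepsilon<1$, and put $\alpha=(1-\bar\varepsilon^2)/200$. In Lemmas 3–5, constants depend only on $\kappa$ and $\bar\varepsilon$. We assume that $\mu$ is small enough in terms of these two numbers and that
$$\mu^{0.1}\le\varepsilon\le\bar\varepsilon .$$
The lemmas apply at any time along any solution of (4) that started with $\ell\le0$ and $|m|\le1$.

In the first stage, the opponent learns to punish overuse of the rare action.

**Lemma 3 (Reset).** If $\xi\ge(1-\alpha)\log\mu$, then within time $1/\mu$ the solution reaches a state with $u\le-3/4$ and $\xi\ge\log\mu$.

Player 1 then gives up that action slowly and undershoots its equilibrium probability. Meanwhile, the matching pennies part of the game is solved to high accuracy.

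**Lemma 4 (Forgetting).** There is $c_0>0$ with the following property. If $u\le-3/4$ and $\xi\ge\log\mu$, then after a time between $c/\mu$ and $C/\mu$ the solution is in the interior of
$$\mathcal Q=\Big\{|u|,|v|,|m|\le\mu^{0.65},\quad \frac{\mu}{\log(1/\mu)}\le e^\ell\le(1-2c_0)\mu\Big\}.$$

Every point of $\mathcal Q$ is almost an equilibrium, but the rare action must still be restored. Raising $\ell$ raises $m$ through the shared features. The opponent responds by raising $v$, which makes the rare action more attractive still.

**Lemma 5 (Relearning).** From any point of $\mathcal Q$, within time $\mu^{-0.4}$ the solution reaches a state with
$$m\ge\frac{\varepsilon}{200}\log\frac1\mu,\qquad \xi\ge(1-\alpha)\log\mu .$$

The second conclusion is the hypothesis of Lemma 3, and the uniform profile satisfies it too. The three stages therefore repeat forever.

### 4.3 Lower Bounds

**Theorem 2 (Recurrent collapse).** Suppose that player 1 has linearly independent unit features, two of which are not orthogonal, and that player 2 is tabular. For every $\delta>0$, there is a two-action one-move game of value $0$ in which the solution of (1) from the uniform profile satisfies
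$$\min_{\pi^{2}}U\big(\pi^{1}(t),\pi^{2}\big)<-(1-\delta)$$
at an unbounded set of times. Player 2 has two information sets. If player 1 also has two, the equilibrium is unique and fully mixed.

Combined with Theorem 1, this gives a dichotomy for linearly independent unit features. Against a tabular opponent, NashConv tends to zero in every one-move game if and only if the features are orthogonal.

For the quantitative result, let $\mathcal E_N(\varepsilon,T)$ be the supremum of $\mathrm{NashConv}(\pi(T))$ from the uniform profile. The supremum is over two-action one-move games with at most $N$ information sets, and over unit features with overlap at most $\varepsilon$.

**Theorem 3 (Tight last-iterate error).** For every $N\ge4$ there are $\varepsilon_0,c,C>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $T\ge C\varepsilon^{-10}$,
$$c\min\{1,\varepsilon\log T\}\le\mathcal E_N(\varepsilon,T)\le C\min\{1,\varepsilon\log T\}.$$

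In this class, the worst-case error thus returns to a constant at time $e^{\Theta(1/\varepsilon)}$.

**Remark.** The implementation in [1] puts a small floor under the denominator of $G$. Lemma 2, applied from time $0$ and from each visit to $\mathcal Q$, shows that all probabilities in the example of Section 4.1 stay above $\mu^C$. A floor $\pi_{\min}$ is therefore never active if we take $\mu=\pi_{\min}^{1/C}$. Whenever this $\mu$ meets the conditions of Section 4.2, a loss of at least $c\min\{1,\varepsilon\log(1/\pi_{\min})\}$ still recurs.

### 4.4 Discrete Updates and Noisy Feedback

Finally, consider the recursion
$$L^{k+1}=L^k+\eta_k\,\mathcal K_k\widetilde G^k,\qquad \widetilde G^k_x(b)=[\tilde a^k_x(b)]_+/\pi^k_x(b).\tag{5}$$
The step sizes $\eta_k>0$ are deterministic. Given the past, each estimate $\tilde a^k_x(b)$ has mean squared error at most $\sigma^2$. The matrix $\mathcal K_k$ is indexed by pairs $(x,b)$ and may depend on the past. A log-linear actor has $\mathcal K_k=K\otimes I$.

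**Theorem 4 (Robustness).** In the setting of Theorem 2 with two information sets per player, the game can be chosen together with a number $\nu>0$ so that the following holds. Suppose that:

- $\sum_k\eta_k=\infty$ and $\eta_k\le\nu$ for all $k$;
- $\|\mathcal K_k-K\otimes I\|\le\nu$ for all $k$;
- either $\sigma=0$ or $\sigma^2(1+\sum_k\eta_k^2)\le\nu$.

Then, with probability at least $1-\delta$, the iterates of (5) from the uniform profile have $\mathrm{NashConv}(\pi^k)>1-\delta$ infinitely often.

This covers the schedule $\eta_k=c/(k+t_0)^{2/3}$ of [1] when $t_0$ is large and $\sigma$ is small. Hence the almost-sure noise floor stated there, which vanishes with $\sigma$, cannot be extended to actors with shared features.

## 5 Conclusion

The last-iterate guarantee of the BNN dynamics does not carry over to BNNAC, even with an exact critic and an almost tabular actor. For two-action one-move games, small overlap and long horizons, the worst-case error is of order $\min\{1,\varepsilon\log T\}$. Preconditioning the update by $K^{-1}$ restores the tabular dynamics, but requires solving a linear system across information sets.

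Our constants are not optimized, and the results do not predict behaviour on particular benchmarks. It remains open whether the term $\varepsilon^2T$ is necessary with three or more actions, and what happens when features change substantially during training.

## References

[1] T. Zhang and L. Stella. Teaching an old dynamics new tricks: Regularization-free last-iterate convergence in zero-sum games via BNN dynamics. AAMAS, 2026. arXiv:2602.08938.

[2] G. W. Brown and J. von Neumann. Solutions of games by differential equations. In *Contributions to the Theory of Games I*, 1950.

[3] J. Hofbauer. From Nash and Brown to Maynard Smith: Equilibria, dynamics and ESS. *Selection* 1, 2000.

[4] J. Hofbauer and W. H. Sandholm. Stable games and their dynamics. *Journal of Economic Theory* 144, 2009.

[5] S. Park, N. C. Martins and J. S. Shamma. Payoff dynamics model and evolutionary dynamics model: Feedback and convergence to equilibria. arXiv:1903.02018.

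[6] D. Hennes et al. Neural replicator dynamics: Multiagent learning via hedging policy gradients. AAMAS, 2020.

[7] J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization. ICML, 2021.

[8] E.-V. Vlatakis-Gkaragkounis, L. Flokas and G. Piliouras. Poincaré recurrence, cycles and spurious equilibria in gradient-descent-ascent for non-convex non-concave zero-sum games. NeurIPS, 2019.

[9] A. Mladenovic, I. Sakos, G. Gidel and G. Piliouras. Generalized natural gradient flows in hidden convex-concave games and GANs. ICLR, 2022.

[10] M. McCloskey and N. J. Cohen. Catastrophic interference in connectionist networks: The sequential learning problem. *Psychology of Learning and Motivation* 24, 1989.

[11] L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.

[12] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

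[13] J. Achiam, E. Knight and P. Abbeel. Towards characterizing divergence in deep Q-learning. arXiv:1903.08894.

[14] X. Li, Y. Zhang and N. Jiang. Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811.

[15] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo and W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. NeurIPS, 2024. arXiv:2406.10631.

[16] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

# Appendix

## A Theoretical Proofs

The positive constants $c$ and $C$ may change from line to line. Differential inequalities concern locally Lipschitz functions and hold almost everywhere.

We repeatedly use one comparison. If $\dot Y\le-c(Y_+)^2+D$ on $[0,s]$, with $D\ge0$ constant, then
$$Y(s)\le\frac1{cs}+\sqrt{D/c}.\tag{6}$$
Indeed, the right side is a supersolution that tends to $+\infty$ as $s\downarrow0$.

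### A.1 Proof of Lemma 1

Write $\|G\|=\sum_{x,b}G_x(b)$. Since $K_{xx}=1$ and $\pi_x\cdot G_x=S_x$, equation (1) gives
$$\frac{d}{dt}\log\pi_x(b)=G_x(b)-S_x+O(\varepsilon\|G\|).\tag{7}$$
Summing over $x$ and $b$, for small $\varepsilon_0$ we obtain
$$\dot B\le-\tfrac12\|G\|+CR .\tag{8}$$
As $R$ is bounded, $B$ stays bounded on bounded time intervals. So $G$ does too, and the solution exists for all time.

Multiplying (7) by $\pi_x(b)$ gives $\dot\pi=H+O(\varepsilon\|G\|)$. Also,
$$R\dot R=\sum_x r_x\cdot\dot a_x=\sum_x\big(H_x\cdot\dot q_x-S_x\,\dot\pi_x\cdot q_x\big).$$
The map $\pi\mapsto q$ is linear and, because the game is zero-sum, skew-symmetric. Hence the part $H$ of $\dot\pi$ contributes zero to $\sum_xH_x\cdot\dot q_x$. Moreover, $H_x\cdot q_x=\|r_x\|_2^2$, and $H_x$ and $S_x$ are $O(R)$. Therefore
$$R\dot R\le-\sum_xS_x\|r_x\|_2^2+C\varepsilon R\|G\|.$$
The sum is at least $\sum_x\|r_x\|_2^3\ge R^3/\sqrt N$. It follows that
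$$\dot R\le-R^2/\sqrt N+C'\varepsilon\|G\| .$$
This also holds almost everywhere on $\{R=0\}$, where $\dot R=0$.

Take $C_0=2C'$ and add $C_0\varepsilon$ times (8). The result is
$$\dot W\le-R^2/\sqrt N+C\varepsilon R\le-cR^2+C\varepsilon^2.\qquad\square$$

### A.2 Proof of Lemma 2

The matrix $K$ is strictly diagonally dominant, hence invertible. The vector $y=K^{-1}(\ell_x)_x$ satisfies $\dot y_x=g_x$.

At a coordinate with $|y_x|=X>0$, the number $\ell_x$ has the sign of $y_x$, and $|\ell_x|\ge\gamma X$. Since $|d_x|\le2$, equation (2) gives $\frac d{dt}|y_x|\le2e^{-\gamma X}$. Thus $\frac d{dt}e^{\gamma X}\le2$, which also excludes blow-up. $\square$

### A.3 Proof of Theorem 1

It suffices to bound $R$. We have $W\ge0$ and $W(0)=R(0)\le C$. Integrating Lemma 1 gives $\int_0^TR^2\le C(1+\varepsilon^2T)$, which is the last claim.

Let $\bar B(T)=\max_{t\le T}B(t)$. On $[0,T]$, the function $Y=W-C_0\varepsilon\bar B(T)$ is at most $R$. So $\dot Y\le-c(Y_+)^2+C\varepsilon^2$. By (6), and because $W$ is bounded on $[0,1]$,
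$$R(T)\le W(T)\le C\Big(\frac1{1+T}+\varepsilon+\varepsilon\bar B(T)\Big)\qquad(T\ge0).\tag{9}$$

If $n=2$, then $B=\sum_x2\log\cosh(\ell_x/2)\le\sum_x|\ell_x|$. For small $\varepsilon_0$, Lemma 2 applies with $\gamma=1/2$ and gives $\bar B(T)\le C\log(2+T)$. Substituting in (9) proves this case.

For general $n$, the inequality $\dot B\le CR$ and (9) give
$$\bar B(T)\le C\log(1+T)+C\varepsilon T+C\varepsilon\int_0^T\bar B .$$
For $T\le1/\varepsilon$, Grönwall's inequality yields $\bar B(T)\le C\log(2+T)$, and (9) applies again. For $T>1/\varepsilon$, use $W(T)\le W(1/\varepsilon)+C\varepsilon^2T$. $\square$

### A.4 Estimates for Lemmas 3–5

We work under the conventions of Section 4.2. Solutions of (4) are global by Lemma 2. The notation $o(1)$ refers to $\mu\to0$, uniformly over the allowed $\varepsilon$ and initial states. We will use
$$\dot u\le4\kappa\mu,\qquad \frac d{dt}\frac1{1-v}=w\quad\text{when }w\ge0.\tag{10}$$

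**Excursions of $m$.** For $s\le t$, we claim that
$$
\begin{aligned}
m(t)&\le\max\{m(s),2\}+4+\int_s^t(\varepsilon g-1)_+,\\
m(t)&\ge\min\{m(s),-2\}-4-\int_s^t(\varepsilon g+1)_- .
\end{aligned}\tag{11}
$$
On an interval where $m\ge2$, we have $w\ge1/2$. By (10), $v\ge1/2$ after the first three units of time. During those three units, $f\le2e^{-2}<1/3$. Afterwards, $f\le-e^m<-1$.

If $m(t)>2$, integrate $\dot m\le f+1+(\varepsilon g-1)_+$ over the maximal such subinterval of $[s,t]$ ending at $t$. This proves the first line of (11). The second is symmetric.

We also have
$$g\le0\text{ on }[s,t]\quad\Longrightarrow\quad m\le6\text{ on }[s+4,t].\tag{12}$$
Indeed, if $m>2$ throughout $[s,s+4]$, then $\frac d{dt}e^{-m}\ge1$ on $[s+3,s+4]$, which forces $m(s+4)\le0$. So $m\le2$ at some time in $[s,s+4]$, and (11) applies from that time.

**Global bounds.** At all times,
$$\ell\le21,\qquad g\ge-1,\qquad m\ge-6 .\tag{13}$$
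As long as $\ell\le22$, we have $g\ge-\frac32\kappa e^{22}\ge-1$, and then $m\ge-6$ by (11). Within this period, consider an interval $[s,t]$ with $\ell(s)=0$ and $\ell\ge0$ throughout.

On this interval $g\le\frac32\kappa$, so (11) gives $m(t)-m(s)\le12$. Also,
$$\frac d{dt}\frac1{1+u}=\kappa(p-\mu)\ge\frac\kappa4 .$$
After time $6/\kappa$ we therefore have $u\le-1/2$, and hence $g\le0$. Thus $\xi(t)-\xi(s)\le9$, which gives $\ell(t)\le21$. So $\ell$ never reaches $22$, and (13) follows. In particular,
$$c\,e^\xi\le p\le e^\ell\le Cp .\tag{14}$$

**Damping of matching pennies.** Put
$$E_1=|v|+zv,\qquad E_2=|w|-vw,\qquad E=(E_1^2+E_2^2)^{1/2}.$$
Both $E_1$ and $E_2$ are nonnegative. Replacing $w$ by $z$ would make their sum $|v|+|z|$, so
$$|v|+|z|\le\sqrt2\,E+\kappa|p-\mu| .\tag{15}$$
By (4), $\dot z=h(z,-v)+\omega$, where $\omega=\frac12(1-z^2)\varepsilon g$. Using $h(y,s)=(|s|-ys)(\operatorname{sgn}s-y)$, we compute
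$$
\begin{aligned}
E_1\dot E_1&=-h(z,-v)h(v,w)-E_1^3+E_1v\omega,\\
E_2\dot E_2&=h(v,w)\big(h(z,-v)+\omega-\kappa\dot p/2\big)-E_2^3 .
\end{aligned}
$$
The products of the two $h$ terms cancel in the sum. Since $|h(v,w)|\le2E_2$ and $|\dot p|\le p(|g|+|f|)$, we get
$$\dot E\le-\tfrac12E^2+C|g|+Cp|f| .\tag{16}$$

### A.5 Proof of Lemma 3

Call the current time $0$. Let $s$ be the smaller of $1/\mu$ and the first time at which $u\le-3/4$. Before $s$,
$$\dot u\le-\kappa p/16+5\kappa\mu .$$
Since $|u|\le1$, this gives $\int_0^sp\le C$. By (14), $\int_0^sg_-\le C$ as well. Hence, on $[0,s]$,
$$\xi\ge(1-\alpha)\log\mu-C\ge\log\mu,\qquad p\ge c\mu^{1-\alpha}.$$
If $s=1/\mu$, then $\int_0^sp\ge c\mu^{-\alpha}$, which is impossible for small $\mu$. So $u(s)\le-3/4$. $\square$

### A.6 Proof of Lemma 4

Call the current time $0$. Let $t_1\le\infty$ be the first time at which $d=0$. Before $t_1$ we have $g<0$ and
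$$\frac d{dt}e^{-\xi}=(1-\varepsilon^2)\,|d|\,e^{\varepsilon m}.\tag{17}$$
By (12) and (13), $|m|\le6$ from time $4$ until $t_1$.

**Step 1. The oscillation dies down.** Put $\tau=1/(32\kappa\mu)$. By (10), on $[0,\tau]$ we have $u\le-5/8$ and $d\le-\kappa/8$. Thus $t_1>\tau$.

Equation (17) gives $e^{-\xi(\tau/2)}\ge c/\mu$. Since $\xi$ decreases until $t_1$, from time $\tau/2$ until $t_1$ we have $e^\ell\le C\mu$ and $|g|+p|f|\le C\mu$. By (6), (15) and (16),
$$|v|,|m|\le C\sqrt\mu\qquad\text{from time $\tau$ until $t_1$}.\tag{18}$$

**Step 2. The probability undershoots.** Put $P=\mu e^{-\xi}$, which increases until $t_1$. In the range of (18), both $\mu/p$ and $\mu e^{-\ell}$ equal $P(1+o(1))$.

Let $s_1$ and $s_2$ be the first times at which $u=-1/2$ and $u=-1/4$. From $\tau$ until $s_2$, (18) gives $d\le-\kappa/5$. Hence $t_1\ge s_2$, and $\dot P\ge c\mu$ in this period by (17).

Suppose that $s_2$ is finite. At $s_1$ we have $\dot u\ge0$, so $p\le\mu$ and $P\ge1-o(1)$. By (10), $s_2-s_1\ge1/(16\kappa\mu)$. Thus $P(s_2)\ge1+7c_0$ for some constant $c_0\in(0,1/7)$.

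Whether or not $s_2$ is finite, it follows that $P\ge1+7c_0$ at some time $s\in[\tau,C/\mu]$ with $s\le t_1$. From $s$ until $t_1$,
$$p\le e^\ell\le(1-3c_0)\mu .$$
In this period $d\le0$ implies $u\le|v|/2=o(1)$. So $\dot u\ge c\mu$, and therefore $t_1\le C/\mu$.

Finally, $\xi(4)\ge\log\mu-4$ by (13), and the right side of (17) is bounded on $[4,t_1]$. Hence $e^{\ell(t_1)}\ge c\mu$.

**Step 3. Arrival in $\mathcal Q$.** We have $|u(t_1)|=|v(t_1)|/2\le C\sqrt\mu$. Since $t_1-\tau\ge s_2-s_1\ge c/\mu$, the interval $[t_1-\mu^{-2/3},t_1]$ lies in the range of (18). On this interval $|\dot u|\le C\mu$, so $|d|\le C\mu^{1/3}$. Consequently,
$$|g|\le C\mu^{4/3},\qquad p|f|\le C\mu^{3/2}.$$
A second application of (6), (15) and (16) gives $|u|,|v|,|m|\le C\mu^{2/3}$ at time $t_1$. Together with Step 2, this places the state in the interior of $\mathcal Q$ for small $\mu$. $\square$

### A.7 Proof of Lemma 5

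Call the current time $0$, and put
$$\theta=\mu^{-0.4},\qquad\Lambda=0.01\log(1/\mu),\qquad J(t)=\int_0^tg_+ .$$
Let $t_*$ be the smaller of $\theta$ and the first time at which $J=\Lambda$.

**Step 1. The updates at type 1 accumulate in $m$.** On $[0,t_*]$ we have $\xi\le\xi(0)+\Lambda$, and (11) gives $m\le6+\Lambda$. Hence
$$e^m\le C\mu^{-0.01},\qquad e^\ell\le C\mu^{0.98}.$$
So $|\dot u|$ and $g_-$ are at most $C\mu^{0.98}$. Using also $d_+=e^\ell g_+$, we obtain
$$|u|\le C\mu^{0.58},\qquad\int_0^{t_*}g_-\le C\mu^{0.58},\qquad\int_0^{t_*}d_+\le C\mu^{0.97}.\tag{19}$$
The identity $v=2d/\kappa-2u$ gives
$$f_-=2v_+e^m\le Ce^m(d_++u_-).\tag{20}$$
Thus $\int_0^{t_*}f_-\le C\mu^{0.17}$. Integrating $\dot m=f+\varepsilon g$ now yields
$$m(t)\ge\varepsilon J(t)-C\mu^{0.17}\qquad(t\le t_*).\tag{21}$$

**Step 2. The integral $J$ reaches $\Lambda$.** Suppose that $J(\theta)<\Lambda$, so that $t_*=\theta$. We claim that $m\ge c\mu^{0.2}$ on a subinterval of $[0,\theta]$ of length $\theta/4$.

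The claim leads to a contradiction. On that subinterval, $w\ge z-p\ge c\mu^{0.2}$. By (10), $v\ge1/2$ after time $C\mu^{-0.2}\le\theta/8$. Since $|u|=o(1)$, we then have $d\ge\kappa/8$ for a time $\theta/8$. This contradicts (19).

To prove the claim, let $c_1\in(0,1]$ be a small constant, chosen in the second case below.

*Case 1: $J(3\theta/4)\ge c_1$.* Since $\varepsilon\ge\mu^{0.1}$, (21) gives $m\ge c_1\mu^{0.1}-C\mu^{0.17}\ge\mu^{0.2}$ on $[3\theta/4,\theta]$.

*Case 2: $J(3\theta/4)<c_1$.* On $[0,3\theta/4]$ we have $|m|\le7$ and $e^\ell\le C\mu$, with $C$ independent of $c_1$. Integrating (16) gives $E\le Cc_1+o(1)$. By (15), $|m|\le Cc_1+o(1)$, and so
$$\ell(t)-\ell(0)\le J(t)+|m(t)-m(0)|\le Cc_1+o(1).$$
Choose $c_1$ small enough that this implies $p\le(1-c_0)\mu$. Then $\dot u\ge c\mu$, so
$$u(t)\ge c\mu t-\mu^{0.65}.$$

Now let $t\in[\theta/2,3\theta/4]$. By (19), (20) and $|m|\le7$,
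$$\int_0^tf_-\le C\big(\mu^{0.97}+\mu^{0.65}\theta\big)\le C\mu^{0.25}.$$
On the other hand, $f_+\ge c\,v_-\ge2c\,(u-d_+/\kappa)$. Therefore
$$\int_0^tf_+\ge c\mu\theta^2-C\mu^{0.25}\ge c\mu^{0.2}.$$
Both $|m(0)|$ and $\int_0^tg_-$ are $o(\mu^{0.2})$. Hence $m(t)\ge c\mu^{0.2}$, which proves the claim.

**Step 3. Conclusion.** We now know that $J(t_*)=\Lambda$. By (21) and $\varepsilon\ge\mu^{0.1}$, we have $m(t_*)\ge\varepsilon\Lambda/2$. By (19) and the definition of $\mathcal Q$,
$$\xi(t_*)\ge\log\mu-\log\log\frac1\mu+2\alpha\log\frac1\mu-o(1)\ge(1-\alpha)\log\mu .\qquad\square$$

### A.8 Proof of Theorem 2 and Theorem 3

**Theorem 2.** Assign the two non-orthogonal features to types 1 and 2 of the game in Section 4.1. Let $\varepsilon$ be the magnitude of their inner product. Linear independence gives $\varepsilon<1$, and we take $\bar\varepsilon=\varepsilon$.

If the inner product is negative, exchange the labels of player 1's actions at type 2 in the payoff function. Taking $m$ to be minus the logit difference at that type gives (4) again.

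Give any further types of player 1 zero payoffs and total probability $\kappa$. They have $G_x=0$, and their logits do not affect any payoff. Their only effect is to multiply $U$ and the speed of (4) by $1-\kappa$.

The uniform profile has $\xi=0$, so Lemmas 3, 4 and 5 apply in turn indefinitely. Each cycle takes time at least $c/\mu$. By (3), in each cycle player 1's loss against a best response reaches at least
$$\frac{1-\kappa}{Z}\tanh\Big(\frac{\varepsilon}{400}\log\frac1\mu\Big).\tag{22}$$
Choosing first $\kappa$ and then $\mu$ small enough makes this larger than $1-\delta$.

**Theorem 3.** The upper bound follows from Theorem 1, since $1/T\le\varepsilon$ and $\mathrm{NashConv}\le2$.

For the lower bound, take $\kappa=e^{-23}$, $\bar\varepsilon=1/2$ and $\varepsilon_0\le1/2$. In the first cycle, the loss (22) is reached at a time $t^\circ\in[c/\mu,C_1/\mu]$, where $c$ and $C_1$ are absolute constants. Set $\mu=C_1/T$. If $T\ge C\varepsilon^{-10}$ with $C$ large, the conditions of Section 4.2 hold and $\log(1/\mu)\ge\frac12\log T$.

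Multiply all payoffs by $t^\circ/T\in[c/C_1,1]$. This slows (1) by the same factor, so the bad profile occurs exactly at time $T$. Its NashConv is at least a constant times (22), and hence at least $c\min\{1,\varepsilon\log T\}$. $\square$

### A.9 Proof of Theorem 4

We use the standard comparison between a stochastic recursion and its mean flow [16]. Fix the game from the proof of Theorem 2. Constants may now depend on this game and on the features. Let $y\in\mathbb R^4$ list the logit differences, and let $F(y)$ be the locally Lipschitz field (2). The set $\mathcal Q'=\mathcal Q\cup\{0\}$ is compact in these coordinates.

By Lemmas 3–5, continuous dependence on initial conditions and compactness, there are $T_0<\infty$ and $\varrho\in(0,1)$ with two properties:

1. Each solution from $\mathcal Q'$ visits, at a time in $[1,T_0]$, a point whose $\varrho$-ball lies in $\mathcal Q$.
2. Each solution from $\mathcal Q$ visits, by time $T_0$, a point on whose $\varrho$-ball $\mathrm{NashConv}>1-\delta$.

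The solutions from $\mathcal Q'$ over $[0,T_0+1]$ fill a compact set. Let $\mathcal N$ be its closed $1$-neighbourhood. All action probabilities are bounded below on $\mathcal N$, and the positive part is $1$-Lipschitz. So, while $y^k\in\mathcal N$, the recursion (5) has the form
$$y^{k+1}=y^k+\eta_k\big(F(y^k)+\beta_k+\zeta_{k+1}\big).$$
Here $\|\beta_k\|\le C(\nu+\sigma)\le C\sqrt\nu$, and $\zeta_{k+1}$ is a martingale difference with conditional second moment at most $C\sigma^2$.

Stop the martingale $\sum_k\eta_k\zeta_{k+1}$ at the first exit from $\mathcal N$. By Doob's inequality, its norm never exceeds $\nu^{1/4}$, except on an event of probability at most $C\sqrt\nu$.

Work outside this event. Suppose that $y^{k_0}\in\mathcal Q'$ and that no exit has occurred so far. By the discrete Grönwall inequality, the subsequent iterates stay within $C\nu^{1/4}$ of the solution from $y^{k_0}$ for as long as the elapsed time $\sum_{j=k_0}^{k-1}\eta_j$ is at most $T_0+1$.

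For small $\nu$, the iterates therefore remain in $\mathcal N$ during this period. Since the steps are at most $\nu$, they enter the ball in property 1. If $y^{k_0}\in\mathcal Q$, they also enter the ball in property 2. As $\sum_k\eta_k=\infty$, the argument repeats from each return to $\mathcal Q$. Taking $\nu$ small enough that $C\sqrt\nu\le\delta$ completes the proof. $\square$
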